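# A Pythagorean Law for the Dimension-Free Complexity of Constrained $(L_0,L_1)$-Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

For constrained monotone $(L_0,L_1)$-Lipschitz variational inequalities (VIs), the guarantees of Greenberg and Loizou for Extragradient (EG) and Past Extragradient (PEG) contain a factor of at least $e^{L_1D}$, where $D$ is the distance to a solution. We find the best exponent that any algorithm can achieve, as a function of the operator norms at the initial point and at the solution. We count operator evaluations in the worst case over all dimensions, and assume monotonicity only on the feasible set.

If both norms are at most $L_0/L_1$, the complexity of reaching a sufficiently small gap $\varepsilon$ is $e^{L_1D/\sqrt2}L_0D^2/\varepsilon$, up to powers of $L_1D$. An anchored level method attains this bound, and no randomized algorithm does better. EG and PEG, with the stepsizes or line-searches of Greenberg and Loizou, still need a factor $e^{L_1D}$ up to such powers, already in dimension five.

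The exponent comes from a Pythagorean formula that holds for every continuous nondecreasing growth condition. For superlinear power growth, it gives the exact distance beyond which no dimension-free guarantee exists at small accuracies. The exponent $1/\sqrt2$ also determines, up to a factor of order $(L_1D)^3$, the largest weak Minty parameter that can be tolerated.

## 1 Introduction

Variational inequalities are a common framework for constrained minimization, saddle-point problems and equilibria of games. Given a closed convex set $U\subset\mathbb R^d$ and a continuous operator $F:U\to\mathbb R^d$, the task is to

$$\text{find }x^*\in U\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in U.\tag{1}$$

**Problem Classes and Algorithms.** Except in Section 3.4, we work under the following condition.

**Assumption 1.** For some $\mu\ge0$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in U$. Such an operator is *monotone*, and it is *$\mu$-strongly monotone* if $\mu>0$.

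Write $P_U$ for the Euclidean projection onto $U$. The methods EG [8] and PEG [9] both iterate

$$\hat x_k=P_U(x_k-\gamma_kF(\tilde x_k)),\qquad x_{k+1}=P_U(x_k-\gamma_kF(\hat x_k)).\tag{2}$$

EG uses $\tilde x_k=x_k$. PEG uses $\tilde x_k=\hat x_{k-1}$, with $\hat x_{-1}=x_0$.

For $L$-Lipschitz operators, averaged EG reaches gap $\varepsilon$ in $O(LD^2/\varepsilon)$ iterations [10]. Following work on minimization [5, 6], recent analyses let the Lipschitz constant grow with the operator norm.

**Assumption 2.** For a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$, the operator is *$\ell$-Lipschitz*:

$$\|F(x)-F(y)\|\le\ell\Big(\max_{z\in[x,y]}\|F(z)\|\Big)\|x-y\|\qquad\text{for all }x,y\in U.\tag{3}$$

The choice $\ell(s)=L_0+L_1s^\alpha$ with $\alpha\in(0,1]$ is the $\alpha$-symmetric $(L_0,L_1)$-Lipschitz condition of [1, 2, 3]. We take $L_0,L_1>0$ throughout.

For $\alpha=1$ and $U=\mathbb R^d$, the complexity is polynomial in $L_1D$ [1, 2], and Rudomanov et al. [4] determined it up to logarithms. They also showed that constrained problems need a further parameter, such as a bound on $\|F(x^*)\|$. With this parameter, Greenberg and Loizou [1] proved $O(1/K)$ rates whose constants contain $e^{L_1D}$ for EG and $e^{\sqrt2L_1D}$ for PEG. They leave open whether the exponential can be removed under constraints.

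The factor $e^{L_1D}$ allows for an enormous operator norm at the initial point. But $\|F(x_0)\|$ is known after one evaluation, and it may be moderate. In unconstrained convex minimization, the initial gradient norm alone determines an effective smoothness constant [6]. We therefore ask how far the guarantees of [1] can be improved when the norm is controlled at *both* $x_0$ and $x^*$.

### 1.1 Main Contributions

**Table 1.** The factor multiplying $L_0D^2/\varepsilon$ for constrained monotone VIs with $\alpha=1$ and $\|F(x_0)\|,\|F(x^*)\|\le L_0/L_1$. Powers of $L_1D$ are omitted, and the lower bounds require small $\varepsilon$.

| Work | Methods | Bound | Factor |
|---|---|---|---|
| [1] | EG | upper | $e^{L_1D}$ |
| [1] | PEG | upper | $e^{\sqrt2L_1D}$ |
| Theorem 3 | EG, PEG and the line-search variants of [1] | lower | $e^{L_1D}$ |
| Theorem 1 | Algorithm 1 | upper | $e^{L_1D/\sqrt2}$ |
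| Theorem 2 | all randomized algorithms | lower | $e^{L_1D/\sqrt2}$ |

**The effective Lipschitz constant for every growth function:** The complexity is governed by the largest Lipschitz constant that the growth condition permits on the ball with diameter $[x_0,x^*]$. Theorems 1 and 2 bound the complexity from above and below by this constant, at distances $(1+\delta)D$ and $(1-\delta)D$, up to powers of $\delta$ and a factor 2 inside $\ell$. The lower bound needs small $\varepsilon$ and a high-dimensional polytope with empty interior.

**Sharp consequences for every $\alpha>0$:** At small accuracies, we obtain the exact order for $\alpha<1$, the exact exponent for $\alpha=1$, and the exact critical distance for $\alpha>1$ (Corollary 1). If the norm bound at $x^*$ is at most that at $x_0$, the same law governs halving the distance to the solution under strong monotonicity with small $\mu$ (Corollary 2).

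**An exponential separation from EG and PEG:** A five-dimensional example defeats every bounded stepsize rule that passes the local test used in [1] (Theorem 3).

**The range of weak Minty VIs:** Extending the theory to weak Minty VIs is another direction proposed in [1]. In the setting of Table 1, we locate the threshold for dimension-free solvability at $\rho L_0=e^{-L_1D/\sqrt2}$, up to a factor $O((L_1D)^3)$ (Theorem 4).

## 2 On $\ell$-Lipschitz VIs: Setting and Method

Fix $D,G_0>0$ and $G_*\ge0$. The class $\mathcal P=\mathcal P(\ell,D,G_0,G_*)$ consists of all triples $(U,F,x_0)$, in any finite dimension and with $x_0\in U$, that satisfy Assumptions 1 and 2 and have a solution $x^*$ with

$$\|x_0-x^*\|\le D,\qquad\|F(x_0)\|\le G_0,\qquad\|F(x^*)\|\le G_*.\tag{4}$$

The *reference class* is the case in Table 1: $\ell(s)=L_0+L_1s$ and $G_0=G_*=L_0/L_1$.

An algorithm knows $U$, $x_0$ and the class parameters. It evaluates $F$ at points of $U$ and returns a point of $U$. Each of these points may be any measurable function of the earlier answers and a random seed. Only evaluations of $F$ are counted.

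### 2.1 The Effective Lipschitz Constant

Write $s_+=\max\{s,0\}$, and define

$$\Phi(H)=\int_0^H\frac{ds}{\ell(s)},\qquad d_0(H)=\big(\Phi(H)-\Phi(G_0)\big)_+,\qquad d_*(H)=\big(\Phi(H)-\Phi(G_*)\big)_+.$$

The numbers $d_0(H)$ and $d_*(H)$ bound from below how far one must travel from $x_0$ and from $x^*$ before the operator norm can reach $H$. Our central quantities are

$$M(D)=\sup\big\{H\ge0:\ d_0(H)^2+d_*(H)^2\le D^2\big\},\qquad\Lambda(D)=\ell(M(D)).\tag{5}$$

If $M(D)=\infty$, then $\Phi$ is bounded, so $\ell$ is unbounded, and we set $\Lambda(D)=\infty$.

**Lemma 1.** *Under Assumption 2, the function $\Phi(\|F(\cdot)\|)$ is 1-Lipschitz on $U$. If also (4) holds and $x\in U$ satisfies $\|x-x_0\|^2+\|x-x^*\|^2\le r^2$, then $\|F(x)\|\le M(r)$.*

For $r=\|x_0-x^*\|$, this inequality describes the ball with diameter $[x_0,x^*]$. The analysis of EG in [1] confines the iterates only to the larger ball centered at $x^*$ and passing through $x_0$.

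### 2.2 Stepsizes and an Anchored Level Method

**Lemma 2.** *Let Assumption 2 hold, let $B\subset U$ be closed and convex, and let $x\in B$. Put $\gamma=1/(2\ell(2\|F(x)\|))$ and $\hat x=P_B(x-\gamma F(x))$. Then $\gamma\|F(\hat x)-F(x)\|\le\frac12\|\hat x-x\|$.*

To stay near the smaller ball, we use each extrapolated point to generate a cut, and we always project the initial point.

**Algorithm 1.** The inputs are $R\ge D$, $\varepsilon>0$ and $\delta\in(0,\frac12]$. Put $B=\{y\in U:\|y-x_0\|\le R\}$ and $\theta=\delta D^2/(2R^2)$. For $k=0,1,\dots$:

1. Set $\gamma_k=1/(2\ell(2\|F(x_k)\|))$ and $\hat x_k=P_B(x_k-\gamma_kF(x_k))$. Define $g_k(y)=\langle F(\hat x_k),y-\hat x_k\rangle$.
2. If $\min_{y\in B}\max_{j\le k}g_j(y)\ge-\varepsilon$, choose convex weights $w_j$ with $\sum_jw_jg_j\ge-\varepsilon$ on $B$, and return $\bar x=\sum_jw_j\hat x_j$.
3. Otherwise set $S_{k+1}=\{y\in B:\max_{j\le k}g_j(y)\le-\theta\varepsilon\}$ and $x_{k+1}=P_{S_{k+1}}(x_0)$.

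The weights in Step 2 exist by the minimax theorem. The method does not use $G_0$, $G_*$ or $\mu$. Each iteration evaluates $F$ twice, although its convex subproblems can be more expensive than a projection onto $U$.

## 3 Complexity Analysis

We treat monotone and strongly monotone VIs first, then EG and PEG, and finally weak Minty VIs. All proofs are in the supplementary material.

### 3.1 Monotone VIs

We measure accuracy by the restricted gap

$$\mathrm{Gap}_R(x)=\max\{\langle F(y),x-y\rangle:\ y\in U,\ \|y-x_0\|\le R\}.$$

Let $Q(\varepsilon)$ be the least number of evaluations with which some algorithm achieves $\mathrm{Gap}_{2D}\le\varepsilon$, with probability at least $\frac12$, on every instance of $\mathcal P$.

The gap in [1] is taken over a ball centered at $x^*$. Our upper bound covers that ball for a suitable $R=O(D)$. Our lower bounds apply to it too, because they use only test points $y$ with $\|y-x^*\|\le\|x_0-x^*\|$.

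**Theorem 1.** *Let $R\ge D$ and $\delta\in(0,\frac12]$, and suppose that $M((1+\delta)D)<\infty$. On every instance of $\mathcal P$, Algorithm 1 stops after at most*

$$1+\frac{9\,\ell\big(2M((1+\delta)D)\big)\,R^2}{\delta\,\varepsilon}$$

*iterations, and $\mathrm{Gap}_R(\bar x)\le\varepsilon$. If $\mu>0$, then also $\|\bar x-x^*\|^2\le\varepsilon/\mu$.*

The next theorem shows that no algorithm can avoid the largest Lipschitz constant in this ball.

**Theorem 2.** *Let $c_0=10^{-6}$, $\delta\in(0,\frac12]$ and $0<\varepsilon\le c_0\delta^6\min\{\ell(0)D^2,G_0D\}$. Then*

$$Q(\varepsilon)\ge c_0\,\delta^5\,\frac{\Lambda((1-\delta)D)\,D^2}{\varepsilon}.$$

*This includes the case $\Lambda((1-\delta)D)=\infty$. The instances that defeat $N$ evaluations are strongly monotone and have a unique solution at distance exactly $D$. They are posed on a polytope with empty interior, in dimension $O(N^4/\delta^3)$.*

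In these instances, $x^*-x_0$ is the sum of two orthogonal legs. The first is known to the algorithm. The second is hidden, and it is revealed one symbol at a time in a region that contains the corner between the legs, up to a small error. The lengths of the legs give the operator norm enough room to rise on the way from $x_0$ and to fall again on the way to $x^*$.

**Corollary 1.** *Let $\ell(s)=L_0+L_1s^\alpha$.*

*(a) Let $0<\alpha<1$ and $\varepsilon\le\frac{c_0}{64}\min\{L_0D^2,G_0D\}$. Up to constants depending only on $\alpha$,*

$$Q(\varepsilon)\asymp\Big(L_0+L_1\min\{G_0,G_*\}^\alpha+(L_1D^\alpha)^{1/(1-\alpha)}\Big)\frac{D^2}\varepsilon.$$

*(b) Let $\alpha=1$, $L_1D\ge2$ and $\varepsilon\le c_0(L_1D)^{-6}\min\{L_0D^2,G_0D\}$. For absolute constants $c,C>0$,*

$$c\,(L_1D)^{-5}\,\frac{\Lambda(D)D^2}\varepsilon\le Q(\varepsilon)\le C\,L_1D\,\frac{\Lambda(D)D^2}\varepsilon.$$

*With $\beta=|\log(\ell(G_0)/\ell(G_*))|$, the effective constant is*

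$$\Lambda(D)=\begin{cases}\sqrt{\ell(G_0)\ell(G_*)}\,\exp\Big(\frac12\sqrt{2L_1^2D^2-\beta^2}\Big),&\beta\le L_1D,\\[3pt]\min\{\ell(G_0),\ell(G_*)\}\,e^{L_1D},&\beta\ge L_1D.\end{cases}$$

*(c) Let $\alpha>1$, and define $D_c>0$ by*

$$D_c^2=\Big(\int_{G_0}^\infty\frac{ds}{\ell(s)}\Big)^2+\Big(\int_{G_*}^\infty\frac{ds}{\ell(s)}\Big)^2.$$

*If $D<D_c$, then $Q(\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\to0$. If $D>D_c$, then $Q(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

On the reference class, part (b) gives $\Lambda(D)=2L_0e^{L_1D/\sqrt2}$. Requiring $F(x^*)=0$ lowers this by at most a factor of two. Thus a moderate initial norm improves the exponent of [1] from $1$ to $1/\sqrt2$, and no further. The lower bound already applies at accuracies that are polynomially small in $L_1D$.

Part (c) explains the restriction $\alpha\le1$ in [1]. For larger $\alpha$, no dimension-free guarantee in terms of (4) can hold at all distances and accuracies.

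### 3.2 Strongly Monotone VIs

Here the same constant determines the cost of the first halving of the distance.

**Corollary 2.** *Let $G_*\le G_0$, $\delta\in(0,\frac12]$ and $0<\mu\le c_0\delta^5\min\{\ell(0),G_0/D\}$. Consider the task of finding a point within $D/2$ of $x^*$ on the $\mu$-strongly monotone instances of $\mathcal P$.*

- *Every algorithm with success probability at least $\frac12$ needs at least $c_0\delta^3\Lambda((1-\delta)D)/\mu$ evaluations.*
- *If $M((1+\delta)D)<\infty$, Algorithm 1 needs at most $1+36\,\ell(2M((1+\delta)D))/(\delta\mu)$ iterations.*

On the reference class, with $L_1D\ge2$ and $\delta=1/(L_1D)$, both bounds equal $e^{L_1D/\sqrt2}L_0/\mu$ up to powers of $L_1D$.

### 3.3 EG, PEG and Their Line-search Variants

The explicit stepsizes of [1], and the steps accepted by its line-searches, satisfy

$$0<\gamma_k\le\bar\gamma,\qquad\gamma_k\|F(\hat x_k)-F(\tilde x_k)\|\le\|\hat x_k-\tilde x_k\|.\tag{6}$$

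For the explicit rules one can take $\bar\gamma=1/L_0$. For the line-searches one can take the reciprocal of the initial estimate of $L_0$.

**Theorem 3.** *Let $\delta\in(0,\frac12]$, and let $H\ge0$ satisfy $\Phi(H)\le(1-\delta)D$. Suppose that*

$$0<\varepsilon\le\tfrac{\delta D^2}{108}\min\{\ell(0),\,1/\bar\gamma,\,G_0/D\}.$$

*There is an instance of $\mathcal P(\ell,D,G_0,0)$ in $\mathbb R^5$, with a unique solution, that has the following property. For every run of EG or PEG satisfying (6), and every*

$$K<\frac{\delta\,\ell(H)D^2}{72\,\varepsilon},$$

*all points $x$ in the convex hull of $\{x_k,\hat x_k:0\le k\le K\}$ have $\mathrm{Gap}_{2D}(x)>\varepsilon$.*

For $\alpha=1$, $L_1D\ge2$ and $\delta=1/(L_1D)$, we may take $\ell(H)=L_0e^{L_1D-1}$. On the reference class, the worst case of these methods is therefore worse than that of Algorithm 1 by $e^{(1-1/\sqrt2)L_1D}$, up to powers of $L_1D$. This holds for the last iterate, the best iterate and every weighted average.

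For $\alpha>1$ and $G_*=0$, these methods have no finite guarantee at small accuracies once $D>\Phi(\infty)$. Algorithm 1 has one for all $D<D_c$, and $D_c$ tends to $\sqrt2\,\Phi(\infty)$ as $G_0\to0$.

### 3.4 Weak Minty VIs

Let $N_U(x)$ be the normal cone of $U$ at $x$. We keep Assumption 2 and (4), but replace monotonicity by the weak Minty condition [19, 20]:

$$\langle v,x-x^*\rangle\ge-\rho\|v\|^2\qquad\text{for all }x\in U,\ v\in F(x)+N_U(x).\tag{7}$$

Accuracy is now measured by $\mathrm{res}(x)=\mathrm{dist}(0,F(x)+N_U(x))$.

**Theorem 4.** *(a) Suppose that $M(D)<\infty$ and $\rho\le1/(8\ell(2M(D)))$. A deterministic algorithm finds, with $2K$ evaluations, a point with $\mathrm{res}(x)\le8\ell(2M(D))D/\sqrt K$. For the parameters of the reference class, it suffices that*

$$\rho L_0\le\tfrac1{32}\,e^{-L_1D/\sqrt2}.$$

*(b) For the parameters of the reference class, suppose that $L_1D\ge12$ and*

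$$\rho L_0\ge53\,(L_1D)^3e^{-L_1D/\sqrt2}.$$

*For every $N$ and every randomized algorithm with $N$ evaluations, there is an instance on which the output has $\mathrm{res}(x)>L_0/(4L_1^2D)$ with probability at least $\frac34$. The instance has an unbounded feasible set and a unique solution.*

For comparison, [2, Theorem 3.8] treats $U=\mathbb R^d$ and requires $\rho L_0=O(1/(1+L_1De^{L_1D}))$. Part (a) allows constraints and, when the initial norm is moderate, an exponentially larger $\rho$. Part (b) shows that its exponent is optimal.

## 4 Conclusion

The dimension-free complexity of constrained monotone VIs under generalized Lipschitz continuity is governed by formula (5), which combines the operator norms at the initial point and at the solution. On the reference class, the optimal exponent is $1/\sqrt2$, while EG and PEG with stepsizes satisfying (6) have exponent at least $1$.

Our bounds for $\alpha=1$ differ by a factor $O((L_1D)^6)$, and we do not settle the boundary case $D=D_c$. The lower bounds use feasible sets with empty interior. They do not apply to operators that are assumed monotone on all of $\mathbb R^d$.

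# Supplementary Material

## A Further Related Work

**Relaxed Lipschitz Conditions.** General growth functions, and stepsizes based on $\ell(2\|\nabla f\|)$, come from [6]. The integral of $1/\ell$ is used in [7]. The first statement of Lemma 1 and Lemma 2 are operator versions of these estimates.

**Anchored Projections.** Projecting the initial point onto accumulated cuts is due to Haugazeau [11]; see also [12]. It is known that such iterates stay in the ball with diameter $[x_0,x^*]$; see, for example, [14]. Level methods for VIs go back to [13], and halfspace cuts for weak Minty problems appear in [20]. Our upper bounds combine these ideas with Lemma 1.

**Lower Bounds.** The closest published construction is that of [4, Section 5.1]. It appends a large constant component to the operator, which enlarges the permitted Jacobian but also makes $\|F(x^*)\|$ large. We use a varying component that is small at both $x_0$ and $x^*$, so the hard part of the operator must switch off near both points.

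We achieve this with a running minimum. It combines the staggered offsets of classical nonsmooth lower bounds [15, 16] with the shift operators used for fixed-point problems [17]. The simulation argument for randomized algorithms follows the pattern of [18], and the feasible set is built from a Reed–Solomon code [21].

## B Technical Lemmas

We use two standard facts. First, if $S$ is closed and convex, $x=P_S(x_0)$ and $z\in S$, then

$$\langle x-x_0,z-x\rangle\ge0,\qquad\text{equivalently}\qquad\|x-x_0\|^2+\|x-z\|^2\le\|z-x_0\|^2.\tag{8}$$

Second, let a dot denote differentiation along a unit-speed segment in $U$. Suppose that on every such segment $F$ is continuous and piecewise $C^1$, with

$$\|\dot F\|\le\ell(\|F\|).\tag{9}$$

Then (3) follows by integration.

**Proof of Lemma 1.** By (3), $F$ is Lipschitz on each segment. Applying (3) to shrinking subsegments shows that the derivative of $\|F\|$ has absolute value at most $\ell(\|F\|)$ almost everywhere. Hence $\Phi(\|F\|)$ is 1-Lipschitz. For $H=\|F(x)\|$, this gives $d_0(H)\le\|x-x_0\|$ and $d_*(H)\le\|x-x^*\|$. Thus $H\le M(r)$. ∎

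**Proof of Lemma 2.** Put $G=\|F(x)\|$. Then $\|\hat x-x\|\le\gamma G\le\Phi(2G)-\Phi(G)$. By Lemma 1, $\|F\|\le2G$ on $[x,\hat x]$. Now apply (3). ∎

## C Proofs of Complexity Results

### C.1 Proof of Theorem 1

**The output.** Suppose the algorithm stops. For $y\in B$, monotonicity gives

$$\langle F(y),\bar x-y\rangle\le-\sum_jw_jg_j(y)\le\varepsilon.$$

By (1) and Assumption 1, we also have

$$g_j(x^*)\le-\mu\|\hat x_j-x^*\|^2\le0.\tag{10}$$

Since $x^*\in B$, averaging (10) and using convexity gives $\mu\|\bar x-x^*\|^2\le\varepsilon$.

**Location of the iterates.** Suppose iteration $k$ does not stop. Then some $y\in B$ has $g_j(y)<-\varepsilon$ for all $j\le k$. By (10), the point $z=(1-\theta)x^*+\theta y$ belongs to $S_{k+1}$. In particular, $x_{k+1}$ is well defined.

We have $\|z-x^*\|\le2\theta R$, so (8) gives $\langle x_{k+1}-x_0,x^*-x_{k+1}\rangle\ge-2\theta R^2$. Consequently,

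$$\|x_{k+1}-x_0\|^2+\|x_{k+1}-x^*\|^2\le D^2+4\theta R^2=(1+2\delta)D^2.\tag{11}$$

The point $x_0$ satisfies the same bound. Put $\bar L=\ell(2M((1+\delta)D))$. By Lemma 1, every stepsize is at least $1/(2\bar L)$.

**Progress.** Put $u=\|x_k-\hat x_k\|$ and $s=\|x_{k+1}-x_k\|$. The projection defining $\hat x_k$ gives

$$\gamma_k\langle F(x_k),x_{k+1}-\hat x_k\rangle\ge\langle x_k-\hat x_k,x_{k+1}-\hat x_k\rangle\ge u^2-us.$$

Together with Lemma 2, this yields

$$-\gamma_k\theta\varepsilon\ge\gamma_kg_k(x_{k+1})\ge u^2-us-\tfrac u2(u+s)\ge-\tfrac98s^2.$$

Hence $s^2\ge2\delta D^2\varepsilon/(9\bar LR^2)$.

The sets $S_k$, with $S_0=B$, are nested. So (8) gives $\|x_{k+1}-x_0\|^2\ge\|x_k-x_0\|^2+s^2$. By (11), these squared distances are at most $2D^2$. Therefore at most $9\bar LR^2/(\delta\varepsilon)$ iterations do not stop. ∎

### C.2 The Hard Instances

Fix $\delta\in(0,\frac12]$ and $H\ge0$ with $d_0(H)^2+d_*(H)^2\le(1-\delta)^2D^2$. Define

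$$\eta=\delta/6,\qquad a=d_0(H)+3\eta D,\qquad b=\sqrt{D^2-a^2}.$$

By the triangle inequality, the vector $(d_0(H)+3\eta D,\ d_*(H)+3\eta D)$ has length less than $D$. Also $a\le(1-\delta/2)D$. Therefore

$$a\ge3\eta D,\qquad b\ge d_*(H)+3\eta D,\qquad b^2\ge\tfrac34\delta D^2.\tag{12}$$

**Proposition 1.** *Suppose that $\mu$ and the integer $N$ satisfy*

$$0<\mu\le\tfrac12\eta^5\min\{\ell(0),G_0/D\},\qquad1\le N\le\frac{\eta^3b^2\ell(H)}{64\mu D^2}.\tag{13}$$

*For every randomized algorithm with $N$ evaluations, there is a $\mu$-strongly monotone instance of $\mathcal P$ on which the output satisfies $\|x-x^*\|\ge5b/6$ with probability at least $\frac34$. In this instance $\|x^*-x_0\|=D$, and all of $U$ lies within distance $D$ of $x_0$.*

**Proof.** We define the set and the operator, check that they belong to the class, and then show that the solution stays hidden.

**Step 1: the feasible set.** Put $n=\lceil N/\eta\rceil$ and $\tau=\eta/(2N+2)$. Let $q$ be the least prime with $q\ge4n(N+1)/\tau$, and regard $1,\dots,n$ as distinct elements of $\mathbb F_q$.

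Take orthonormal vectors $e_0$, $e_\perp$ and $e_{j,\xi}$, for $1\le j\le n$ and $\xi\in\mathbb F_q$. By Bertrand's postulate, the dimension is $nq+2=O(N^4/\delta^3)$.

For each polynomial $f$ over $\mathbb F_q$ of degree at most $N$, set

$$z_f=a\,e_0+\frac b{\sqrt n}\sum_{j=1}^ne_{j,f(j)}.$$

Then $\|z_f\|=D$. Let $x_0=0$, and let $U$ be the convex hull of $0$ and all the $z_f$.

Now fix a hidden polynomial $f$ and put $x^*=z_f$. Define vectors and linear functions by

$$u_0=\frac{e_0}a,\qquad u_j=\frac{\sqrt n}b\,e_{j,f(j)},\qquad t=\langle u_0,x\rangle,\qquad p_j=\langle u_j,x\rangle,\qquad\bar p=\frac1n\sum_{j=1}^np_j.$$

The functions $at$ and $b\bar p$ have gradients of unit length. On $U$ we have

$$0\le p_j\le t\le1,\qquad\bar p\le p_j+\eta\qquad\text{for every }j.\tag{14}$$

For the last inequality, write $x$ as a convex combination of $0$ and the points $z_{f'}$, and let $\lambda$ be the weight of $z_f$. Then $p_j\ge\lambda$. Every other polynomial agrees with $f$ in at most $N\le\eta n$ positions, so $\bar p\le\lambda+\eta$.

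**Step 2: the operator.** Define the running minima

$$r_0=t-1+\eta,\qquad r_j=\min\{r_{j-1},\ p_j+j\tau\}\quad(1\le j\le N).$$

Put $\psi=(2r_N/\eta-1)_+$ and $\kappa=8\mu D^2/\eta^2$, and set

$$\begin{aligned}T(x)&=2\mu(x-\psi x^*)+\kappa\Big[(t-1)u_0+\sum_{j=1}^N(r_j-r_{j-1})u_j\Big],\\\Delta(x)&=\max\{0,\ a(1-\eta-t),\ b(\bar p-2\eta)\},\\h(x)&=\Phi^{-1}\Big(\big(\Phi(H)-(1-\eta)\Delta(x)\big)_+\Big),\\F(x)&=T(x)+h(x)e_\perp.\end{aligned}$$

The function $\Delta$ is 1-Lipschitz. Since $T(x)\perp e_\perp$, we have $\|F\|\ge h$. From (12), (13) and $n\le2N/\eta$, we obtain

$$\frac{2\kappa}{a^2}\le\eta\min\{\ell(0),G_0/D\},\qquad\frac{4\kappa n}{b^2}\le\ell(H).\tag{15}$$

**Step 3: strong monotonicity.** Consider a segment in $U$ with unit direction $v$. Apart from finitely many points, it splits into finitely many open intervals on which each minimum, maximum and positive part above follows one affine branch.

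On such an interval, each $j$ satisfies $\dot r_j=\dot r_{j-1}$ or $\dot r_j=\dot p_j$. In both cases,

$$(\dot r_j-\dot r_{j-1})\dot p_j=(\dot r_j-\dot r_{j-1})\dot r_j\ge\tfrac12(\dot r_j^2-\dot r_{j-1}^2).$$

We sum over $j$, using $\dot t=\dot r_0$, $v\perp e_\perp$ and $|\dot\psi|\le2|\dot r_N|/\eta$. This gives

$$\langle\dot F,v\rangle\ge2\mu-\frac{4\mu D}\eta|\dot r_N|+\frac\kappa2\dot r_N^2=\mu+\mu\Big(1-\frac{2D}\eta|\dot r_N|\Big)^2\ge\mu.$$

Integration shows that $F$ is $\mu$-strongly monotone on $U$.

**Step 4: the Lipschitz condition.** On each of the same open intervals, $\Delta$ is affine and nonnegative. It is therefore either identically zero or everywhere positive.

*Case 1: $\Delta=0$.* Here $h=H$ is constant. Put $\omega=\max\{1/a,\sqrt n/b\}$. By orthogonality, $\dot t^2+\sum_j\dot p_j^2\le\omega^2$.

The nonzero numbers $\dot r_j-\dot r_{j-1}$ are the consecutive differences of a subsequence of $(\dot t,\dot p_1,\dots,\dot p_N)$. Hence $\sum_j(\dot r_j-\dot r_{j-1})^2\le4\omega^2$ and $|\dot r_N|\le\omega$. Using $D\omega/\eta\ge1$ and (15), we get

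$$\|\dot F\|=\|\dot T\|\le2\mu+\frac{4\mu D\omega}\eta+3\kappa\omega^2\le4\kappa\omega^2\le\ell(H)\le\ell(\|F\|).$$

*Case 2: $\Delta>0$.* Here all the $r_j$ equal $r_0$. Indeed, $r_j<r_{j-1}$ would imply $0\le p_j<r_0\le\eta$. Then $t>1-\eta$, and $\bar p\le2\eta$ by (14), so that $\Delta=0$.

It follows that

$$\|\dot T\|\le2\mu+\frac{4\mu D}{\eta a}+\frac\kappa{a^2}\le\frac{2\kappa}{a^2}\le\eta\,\ell(0).$$

Also $|\dot h|\le(1-\eta)\ell(h)$. Hence $\|\dot F\|\le\ell(h)\le\ell(\|F\|)$.

Thus (9) holds in both cases.

**Step 5: the two endpoints.** At $x^*$ we have $t=p_j=1$, $r_j=\eta$ and $\psi=1$. So $T(x^*)=0$, and $F(x^*)$ is orthogonal to $U$. Hence $x^*$ is the unique solution. By (12),

$$(1-\eta)\Delta(x^*)=(1-\eta)(1-2\eta)b\ge b-3\eta D\ge d_*(H).$$

Therefore $\|F(x^*)\|=h(x^*)\le G_*$.

At $x_0$ we have $r_j=\eta-1$ for all $j$, and $\psi=0$. By (15),

$$\|T(x_0)\|=\kappa/a\le\min\{\eta D\ell(0),G_0\}.$$

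Moreover, $(1-\eta)\Delta(x_0)=(1-\eta)^2a\ge d_0(H)+\eta D$. So $\Phi(h(x_0))\le(\Phi(G_0)-\eta D)_+$. Since $\Phi'\le1/\ell(0)$, this gives $h(x_0)\le(G_0-\eta D\ell(0))_+$. Adding the two bounds yields $\|F(x_0)\|\le G_0$.

The instance therefore belongs to $\mathcal P$.

**Step 6: each answer reveals at most one symbol.** For $1\le k\le N+1$, consider the following condition on $x\in U$:

$$\sum_{j=k}^np_j(x)\le\tau.\tag{16}$$

It implies $\bar p\le k/n\le2\eta$.

If $k\le N$, it also implies $r_k\le(k+1)\tau$. For $j>k$ we have $p_j+j\tau\ge(k+1)\tau$, so $r_k=r_{k+1}=\dots=r_N\le\eta/2$. In particular, $\psi=0$.

Let $F^{(k)}$ be obtained from the formulas of Step 2 by setting $\psi=0$, ending the sum at $j=k$, and deleting the last entry of the maximum defining $\Delta$. This operator depends on $f$ only through $f(1),\dots,f(k)$. We have just shown that (16) implies $F(x)=F^{(k)}(x)$ for $k\le N$.

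Now draw $f$ uniformly at random. Simulate the algorithm, answering its $k$th query with $F^{(k)}$. Let $y_1,\dots,y_N$ be the queries and $y_{N+1}$ the output. Then $y_k$ depends only on the seed and on $f(1),\dots,f(k-1)$.

Any $N+1$ values of $f$ are independent and uniform. So for each $j\ge k$, the symbol $f(j)$ is uniform and independent of $y_k$. Since $\frac{\sqrt n}b\sum_\xi\langle e_{j,\xi},y_k\rangle=t(y_k)\le1$, we get $\mathbb E\,p_j(y_k)\le1/q$.

By Markov's inequality and a union bound, with probability at least $1-(N+1)n/(q\tau)\ge\frac34$, every $y_k$ satisfies (16) with index $k$. On this event, induction shows that the simulated run equals the true run on $F$. Its output then satisfies

$$\|y_{N+1}-x^*\|\ge b\big(1-\bar p(y_{N+1})\big)\ge(1-2\eta)b\ge\tfrac56b.$$

By averaging, some fixed $f$ has this property with probability at least $\frac34$ over the seed. ∎

### C.3 Proof of Theorem 2

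Take $H=M((1-\delta)D)$ if this is finite, and an arbitrary $H$ otherwise. Put $\mu=6\epsilon/b^2$ with $\epsilon=\varepsilon$. By (12), $\mu\le8\varepsilon/(\delta D^2)$, so the first condition of (13) holds.

The upper limit for $N$ in (13) is

$$\frac{\eta^3b^4\ell(H)}{384D^2\varepsilon}\ge\frac{\delta^5\ell(H)D^2}{147456\,\varepsilon}>1.$$

Let $N$ be its integer part, and apply Proposition 1.

For the output $x$, test the gap at $y=(x+x^*)/2\in U$. With probability at least $\frac34$,

$$\langle F(y),x-y\rangle=\langle F(y),y-x^*\rangle\ge\frac\mu4\|x-x^*\|^2\ge\frac{25}{144}\mu b^2>\varepsilon.$$

Thus $Q(\varepsilon)\ge N+1\ge c_0\delta^5\ell(H)D^2/\varepsilon$. If $M((1-\delta)D)=\infty$, let $H\to\infty$. ∎

### C.4 Proofs of Corollaries 1 and 2

For $\alpha\le1$, the function $\Phi$ is unbounded. So $M=M(D)$ is finite and gives equality in (5). Also $\ell(2M)\le2\ell(M)$.

**Corollary 1(a).** Put $G=\min\{G_0,G_*\}$. Equality in (5) gives

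$$D/\sqrt2\le\int_G^M\frac{ds}{\ell(s)}\le D.$$

The left inequality implies $M\ge G$ and $M^{1-\alpha}\ge(1-\alpha)L_1D/\sqrt2$.

The right inequality implies $M\le G+D\Lambda$, where $\Lambda=\Lambda(D)$. Hence $\Lambda\le\ell(G)+L_1D^\alpha\Lambda^\alpha$, and so $\Lambda\le2\ell(G)+(2L_1D^\alpha)^{1/(1-\alpha)}$.

Thus $\Lambda(D)\asymp\ell(G)+(L_1D^\alpha)^{1/(1-\alpha)}$ for all $D$. Apply Theorems 1 and 2 with $\delta=\frac12$ and $R=2D$.

**Corollary 1(b).** Here $\ell(H)=L_0e^{L_1\Phi(H)}$. So $\zeta=\log\Lambda(D)$ solves

$$\sqrt{(\zeta-\log\ell(G_0))_+^2+(\zeta-\log\ell(G_*))_+^2}=L_1D.$$

Solving for $\zeta$ gives the stated formula. Where it is positive, the left side has derivative at least 1 in $\zeta$. Hence $\log\Lambda$ is $L_1$-Lipschitz in $D$. Apply both theorems with $\delta=1/(L_1D)$ and $R=2D$.

**Corollary 1(c).** As $H\to\infty$, the sum $d_0(H)^2+d_*(H)^2$ increases to $D_c^2$. So $M(r)<\infty$ exactly when $r<D_c$. If $D<D_c$, apply Theorem 1 with $(1+\delta)D<D_c$. If $D>D_c$, apply Theorem 2 with $(1-\delta)D\ge D_c$. ∎

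**Corollary 2.** For the upper bound, use Theorem 1 with $R=D$ and $\varepsilon=\mu D^2/4$.

For the lower bound, choose $H$ as in Section C.3. Since $G_*\le G_0$, (12) gives $b\ge a$. Hence $b\ge D/\sqrt2$ and $5b/6>D/2$. The first condition of (13) holds, and the upper limit for $N$ is at least $\delta^3\ell(H)/(27648\mu)>1$. Apply Proposition 1 with $N$ equal to the integer part of that limit. ∎

### C.5 Proof of Theorem 3

The example is a slow rotation. It carries the iterates out of the ball with diameter $[x_0,x^*]$ and into a disc where (6) forces tiny steps.

**The instance.** Put $\eta=\delta/3$, $\omega=2\varepsilon/D^2$ and $\sigma=\bar\gamma\omega$. The hypothesis on $\varepsilon$ gives

$$\omega\le\eta\,\ell(0),\qquad\omega D\le G_0,\qquad\sigma\le\eta/18\le1/108.$$

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. Let $U=\mathbb C\times\{0\}\times\{0\}$, which we identify with $\mathbb C$, and let $x_0=D$.

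Define $E(w)=\min\{|w|,(2\eta D-|w|)_+\}\,w/|w|$, with $E(0)=0$. This map is 1-Lipschitz. It is the identity for $|w|\le\eta D$ and vanishes for $|w|\ge2\eta D$. Set

$$h(x)=\Phi^{-1}\Big(\big(\Phi(H)-(1-\eta)(|x-iD|-2\eta D)_+\big)_+\Big),$$

$$F(x)=\Big(-i\omega x,\ \tfrac12\ell(H)E(x-iD),\ h(x)\Big).$$

The operator is monotone on $U$, and its unique solution is $x^*=0$. Since $(1-\eta)(1-2\eta)D\ge\Phi(H)$, we have $F(x^*)=0$ and $\|F(x_0)\|=\omega D\le G_0$.

Where $|x-iD|<2\eta D$, we have $h=H$ and $\|\dot F\|\le\omega+\ell(H)/2\le\ell(H)$. Outside that disc, $\|\dot F\|\le\omega+(1-\eta)\ell(h)\le\ell(h)$. So (9) holds.

**The trajectory.** Put $\sigma_k=\omega\gamma_k\le\sigma$ and $\varphi_k=\sum_{j<k}\sigma_j$. The updates (2) become

$$\hat x_k=x_k+i\sigma_k\tilde x_k,\qquad x_{k+1}=x_k+i\sigma_k\hat x_k=(1+i\sigma_k)x_k-\sigma_k^2\tilde x_k.$$

We claim that, as long as $\varphi_k\le2$,

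$$|x_k-De^{i\varphi_k}|\le6\sigma D,\qquad|\tilde x_k-De^{i\varphi_k}|\le9\sigma D,\qquad|\hat x_k-De^{i\varphi_k}|\le8\sigma D.\tag{17}$$

This holds for $k=0$. Suppose it holds for all $j<k$. Then $|x_j|,|\tilde x_j|\le2D$, so

$$|x_{j+1}-e^{i\sigma_j}x_j|\le\sigma_j^2\big(\tfrac12|x_j|+|\tilde x_j|\big)\le3D\sigma\sigma_j.$$

Summing over $j<k$ gives the first bound. The second follows from the first for EG, and from the third bound at index $k-1$ for PEG. The third then follows from $|\hat x_k-x_k|\le2\sigma D$.

**Crossing the disc.** Suppose that $\varphi_K>\pi/2$. Let $W$ be the set of indices with $\pi/2-\eta/2\le\varphi_k\le\pi/2$. These indices are consecutive and lie between $1$ and $K-1$. Moreover,

$$\sum_{k\in W}\sigma_k\ge\eta/2-\sigma.$$

For $k\in W$, both $\hat x_k$ and $\tilde x_k$ are within $\eta D$ of $iD$, by (17). Hence $\|F(\hat x_k)-F(\tilde x_k)\|\ge\frac12\ell(H)|\hat x_k-\tilde x_k|$. If $\hat x_k\ne\tilde x_k$, then (6) gives $\sigma_k\le2\omega/\ell(H)$.

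The equality $\hat x_k=\tilde x_k$ can occur only for PEG. In that case,

$$\sigma_k|\hat x_{k-1}|=|x_k-\hat x_{k-1}|=\sigma_{k-1}|\hat x_{k-1}-\tilde x_{k-1}|\le17\sigma D\,\sigma_{k-1}.$$

Since $|\hat x_{k-1}|\ge(1-8\sigma)D$, this gives $\sigma_k\le\sigma_{k-1}/2$.

In both cases, $\sigma_k\le2\omega/\ell(H)+\sigma_{k-1}/2$. Summing over $W$ yields $\sum_{k\in W}\sigma_k\le4\omega|W|/\ell(H)+\sigma$. Therefore

$$K\ge|W|\ge\frac{(\eta/2-2\sigma)\ell(H)}{4\omega}\ge\frac{\eta\,\ell(H)}{12\,\omega}=\frac{\delta\,\ell(H)D^2}{72\,\varepsilon}.$$

**The gap.** For every smaller $K$, we thus have $\varphi_K\le\pi/2$. By (17), each point $x$ of the stated convex hull satisfies

$$|x|\ge\mathrm{Re}(e^{-i\pi/4}x)\ge D/\sqrt2-8\sigma D>D/2.$$

The test point $y=iDx/|x|$ gives $\mathrm{Gap}_{2D}(x)\ge\omega D|x|>\varepsilon$. ∎

### C.6 Proof of Theorem 4

**Part (a).** Start with $S_0=U$. Given $x_k$, take $\gamma_k$ and $\hat x_k$ as in Lemma 2 with $B=U$. Then set

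$$v_k=\frac{x_k-\hat x_k}{\gamma_k}+F(\hat x_k)-F(x_k)\in F(\hat x_k)+N_U(\hat x_k),$$

$$S_{k+1}=\big\{y\in S_k:\langle v_k,y-\hat x_k\rangle\le\tfrac14\gamma_k\|v_k\|^2\big\},\qquad x_{k+1}=P_{S_{k+1}}(x_0).$$

Put $\underline\gamma=1/(2\ell(2M(D)))$, so that $\rho\le\underline\gamma/4$. If $x^*\in S_k$, then (8) and Lemma 1 give $\gamma_k\ge\underline\gamma$. Condition (7) then gives $x^*\in S_{k+1}$. By induction, both facts hold for all $k$.

By Lemma 2, $\|\gamma_kv_k-(x_k-\hat x_k)\|\le\|x_k-\hat x_k\|$. Squaring gives $\langle v_k,x_k-\hat x_k\rangle\ge\frac12\gamma_k\|v_k\|^2$. Since $x_{k+1}\in S_{k+1}$, it follows that $\|x_{k+1}-x_k\|\ge\frac14\gamma_k\|v_k\|$.

By (8), $\sum_k\|x_{k+1}-x_k\|^2\le D^2$. Thus $\min_{k<K}\|v_k\|\le4D/(\underline\gamma\sqrt K)$, and we return the corresponding $\hat x_k$. For the reference class, $\ell(2M(D))\le4L_0e^{L_1D/\sqrt2}$.

**Part (b).** Replacing $F(x)$ by $(L_1/L_0)F(x/L_1)$ multiplies distances by $L_1$, residuals by $L_1/L_0$, and $\rho$ by $L_0$. So we may assume that $L_0=L_1=1$.

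*The instance.* Put

$$b=D/\sqrt2\ge8,\qquad\lambda=\frac1{5b^2},\qquad L=\frac{e^{b-5}}{b^3}.$$

Then $L\ge\lambda b$ and $\rho\ge1/L$. Choose an integer $m\ge4(N+1)b^2$ and a hidden index $J\in\{1,\dots,m\}$. Use the basis $e_0,e_1,\dots,e_m,e_\perp$, and let

$$U=\{(s,y,0):s\ge-b,\ y\in\mathbb R^m,\ \|y\|\le b\},\qquad x_0=-be_0,\qquad x^*=be_J.$$

For $i=1,2,3$, put $\chi_i=\min\{1,(y_J-i)_+\}$. With $A=\lambda b+Ls_+$, define

$$\begin{aligned}T&=\lambda\chi_2(x-x^*)-(1-\chi_2)Ae_0-(\chi_1-\chi_3)As_+e_J,\\\Gamma&=\max\big\{0,\ s,\ \min\{b-4,\ b-4+s,\ b-y_J\}\big\},\\h&=e^{(1-1/b)\Gamma}-1,\qquad F=T+he_\perp.\end{aligned}$$

Then $\|x_0-x^*\|=D$, $F(x^*)=0$ and $\|F(x_0)\|=\lambda b\le1$.

*The Lipschitz condition.* Since $\Gamma$ is 1-Lipschitz, $|\dot h|\le(1-1/b)(1+h)$. To obtain (9), it is enough to show that $\|\dot T\|\le(1+h)/b$.

On intervals where $s\le0$ or $y_J\ge4$, we have $\|\dot T\|\le5\lambda b=1/b$.

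On the remaining intervals, $s\ge0$ and $y_J\le4$. There $A\le L(1+s)$, and differentiating the three terms of $T$ gives

$$\|\dot T\|\le\lambda(1+s+2b)+(A+L)+(As+A+Ls)\le L(s+4)^2.$$

In this region, $\Gamma=\max\{s,b-4\}$. The function $u\mapsto e^{(1-1/b)u}/(u+4)^2$ increases on $[0,\infty)$. Hence $1+h\ge(s+4)^2e^{b-5}/b^2=bL(s+4)^2$, as required.

*The weak Minty condition.* Let $v=F(x)+w$ with $w\in N_U(x)$. Then $\langle w,x-x^*\rangle\ge0$. Also $\langle w,e_0\rangle\le0$, because $x+e_0\in U$. The first inequality gives

$$\langle v,x-x^*\rangle\ge\lambda\chi_2\|x-x^*\|^2-(1-\chi_2)As_++(\chi_1-\chi_3)As_+(b-y_J).$$

- If $y_J\le2$, then $\langle v,e_0\rangle\le-A$, so $\|v\|\ge A\ge\lambda b$. The right side is at least $-As_+\ge-A^2/L\ge-\rho\|v\|^2$.
- If $2<y_J\le3$, then $\chi_1-\chi_3=1$ and $b-y_J\ge1$. The last two terms have a nonnegative sum.
- If $y_J>3$, the middle term vanishes and the last term is nonnegative.

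This proves (7). It also shows that $v=0$ is possible only at $x^*$, so the solution is unique.

*Hiding the solution.* Where $y_J\le1$, the formulas for $F$ reduce to an operator $F^0$ that depends only on $s$. Run the algorithm with answers from $F^0$. Its $N$ queries and its output do not depend on $J$, and each of them has at most $b^2$ coordinates $y_j$ exceeding 1.

For uniformly random $J$, all these points therefore have $y_J\le1$ with probability at least $\frac34$. On that event the simulated run equals the true run, and the output has residual at least $\lambda b=1/(5b)>1/(4D)$. Averaging gives a fixed $J$ with the same guarantee. Undoing the scaling completes the proof. ∎
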